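# The critical decay rate of the overshoot in a randomized algorithm for parameter-dependent linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In its $\ell$-th correction step, the basic randomized algorithm of Oishi and Kimura (2001) oversteps a violated constraint by a distance $r^\ell$. Finite-time arrival at a solution has been guaranteed when these distances have a divergent sum. This paper determines how fast they may decrease. We consider strictly feasible inequalities with a bounded variable domain, continuously differentiable parameter dependence, and a sampling density bounded away from zero. If $\beta<1/(2d-1)$, the choice $r^\ell=\exp(-\ell^\beta)$ solves every such problem in $d$ variables with probability one. If $\beta>1/(2d-1)$, there is a smooth scalar inequality that it fails to solve, with probability close to one, from an open set of initial points. A sequence decreasing to zero works for all $d$ if and only if $\liminf \ln\ln(1/r^\ell)/\ln\ell=0$.

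**Keywords:** randomized algorithms, parameter-dependent linear matrix inequalities, finite termination, overrelaxation, lower bounds.

## 1. Introduction

A parameter-dependent linear matrix inequality (LMI) imposes a continuum of convex constraints on finitely many variables. Polyak and Tempo (2000) treated such a problem by sampling one constraint at a time and making a subgradient step whenever it is violated. The step goes beyond the linearized constraint by a fixed distance, which we call the *overshoot*. Because of the overshoot, the iterates enter the solution region instead of merely approaching it.

A safe fixed overshoot requires knowledge of a ball inside the solution region. Oishi and Kimura (2001) therefore used overshoots $r^\ell$ decreasing to zero, and proved finite termination under $\sum(r^\ell)^2=\infty$; see also Polyak (2001). Kolobov, Reich, and Zalas (2022) showed that $\sum r^\ell=\infty$ suffices for random sampling from an infinite family. To our knowledge this is the weakest condition available in that setting. For finitely many constraints that are visited regularly, decay slower than every geometric sequence is enough (Kolobov, Reich, & Zalas, 2021). A wide gap lies between these two conditions.

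This paper locates the boundary for the basic algorithm of Oishi and Kimura. For a positive sequence decreasing to zero, put
$$\omega:=\liminf_{\ell\to\infty}\frac{\ln\ln(1/r^\ell)}{\ln\ell},$$
so that $\omega=\beta$ for $r^\ell=\exp(-\ell^\beta)$. We first show that, if $\omega>1/(2d-1)$, the algorithm can run forever on a smooth problem with $d$ variables and one parameter. We then show that, if $\omega<1/(2d-1)$, it solves every problem of Section 2 with $d$ variables. The critical value depends neither on the number of parameters nor on the matrix size.

Both results come from counting correction steps. For a constant overshoot $r$, the usual distance arguments bound their number by $O(1/r^2)$ or $O(1/r)$. We prove that on each fixed problem it is at most $[\ln(1/r)]^{2d-1+o(1)}$ with probability tending to one as $r\to0$, and that the exponent $2d-1$ cannot be lowered.

The upper bound borrows two classical devices. One is the linear independence of mutually obtuse vectors in an open half-space, familiar from root systems. The other is the swapping argument of Vapnik and Chervonenkis (1971), in the form used by Haussler and Welzl (1987).

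We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the Euclidean and Frobenius norms. For a symmetric matrix $A$, the matrix $A^+$ is obtained by replacing its negative eigenvalues by zero, and $A\le O$ means negative semidefiniteness. The letter $C$ denotes positive constants that depend only on the problem and the sampling density and may change from line to line.

## 2. Algorithm and its basic properties

We work in the setting of Oishi and Kimura.

**Problem.** Let $P=[-1,1]^n$ and let $Q\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $V(q,p)$ be a symmetric $M\times M$ matrix, affine in $q$ and continuously differentiable in $p$. Find $q\in Q$ such that $V(q,p)\le O$ for all $p\in P$. □

Such points $q$ form the *solution region*. Let $f(q,p)$ be the largest eigenvalue of $V(q,p)$. Every problem is assumed strictly feasible. Thus the solution region includes a ball with center $q^*$ and radius $r^*$, and $f(q^*,p)\le-a^*<0$ on $P$. Samples are independent, with a density on $P$ that has a positive lower bound.

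Put $R:=\max_{q\in Q}\|q-q^*\|$. Choose $D$ such that $\|V(q,p)-V(q',p)\|_{\rm F}\le D\|q-q'\|$ always holds. Let $\Pi$ be the Euclidean projection onto $Q$. Fix $q^0\in Q$ and overshoots $r^0\ge r^1\ge\cdots>0$.

**Algorithm.** Start with $k=\ell=0$ and repeat the following steps.

1. Draw a sample $p^k$.
2. If $V(q^k,p^k)\le O$, set $q^{k+1}:=q^k$. Otherwise make *correction step* $\ell$. Write $x_\ell:=q^k$ and $p_\ell:=p^k$, and let $g_\ell$ be the gradient of the affine function
$$\phi_\ell(q):=\frac{\operatorname{tr}[V(x_\ell,p_\ell)^+V(q,p_\ell)]}{\|V(x_\ell,p_\ell)^+\|_{\rm F}}.$$
Set
$$u_\ell:=-\frac{g_\ell}{\|g_\ell\|},\qquad s_\ell:=\frac{\phi_\ell(x_\ell)}{\|g_\ell\|}+r^\ell,\qquad q^{k+1}=x_{\ell+1}:=\Pi(x_\ell+s_\ell u_\ell),$$
and increase $\ell$ by one.
3. Increase $k$ by one. □

The *achievement time* $k_{\rm A}$ is the first $k$ for which $q^k$ is a solution. At any other point of $Q$, a correction has positive probability. Hence, with probability one, $k_{\rm A}$ is finite exactly when the number of corrections is finite.

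Let $v_\ell:=x_{\ell+1}-x_\ell-s_\ell u_\ell$ be the displacement caused by $\Pi$. The following standard facts are proved in Appendix A.

**Proposition 1.**

(a) *We have $a^*/R\le\|g_\ell\|\le D$, $\ s_\ell\ge\max\{r^\ell,f(x_\ell,p_\ell)/D\}$, and $\phi_\ell(x_\ell+s_\ell u_\ell)<0$.*

(b) *If $z\in Q$ and $V(z,p_\ell)\le O$, then $u_\ell^{\rm T}(z-x_\ell)\ge s_\ell-r^\ell>0$ and $v_\ell^{\rm T}(z-x_{\ell+1})\ge0$.*

(c) *If the solution region includes a ball with center $z$ and radius $\rho\ge r^a$, then $\sum_{\ell\ge a}s_\ell\le\|x_a-z\|^2/\rho$.*

(d) *For $q\in Q$ and $t\ge0$, there is $z\in Q$ with $\|z-q\|\le Rt/a^*$ such that $V(z,p)\le O$ whenever $f(q,p)\le t$.*

## 3. Infiniteness of the achievement time

This section constructs a problem that consumes many corrections while the iterate advances very little. The overshoot then shrinks before it can become useful.

**Theorem 1.** *Let $d\ge1$ and $0<\delta<1$. There are a problem with $d$ variables, $n=M=1$, infinitely differentiable $V$, and uniform sampling, and a set $Q_0\subset Q$ with nonempty interior, such that the following hold for all $q^0\in Q_0$.*

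(a) *If $r^\ell\equiv{\rm e}^{-L}$ and $L$ is large, then at least $L^{2d-1}/[C(\ln L)^{2d}]$ corrections are made with probability at least $1-\delta$.*

(b) *Let $r^\ell$ decrease to zero with $\omega>1/(2d-1)$. After the problem and $Q_0$ are dilated in $q$ by a factor depending on this sequence, $k_{\rm A}=\infty$ holds with probability at least $1-\delta$.*

Take unit vectors $e_1,\dots,e_d$ such that $e_i^{\rm T}e_j$ equals $-1/4$ for $|i-j|=1$ and zero for $|i-j|>1$. They exist and form a basis because this Gram matrix is positive definite. Use the coordinates $y_i:=e_i^{\rm T}q$, and put
$$Q:=\{|y_i|\le2d\text{ for all }i\},\qquad Q_0:=\{1\le y_i\le2\text{ for all }i\}.$$

Call $y_i\le t$ a constraint of *family* $i$ with *threshold* $t$. Its correction has length $s=y_i-t+r^\ell$. Before projection, it has the effect
$$y_i\mapsto t-r^\ell,\qquad y_{i\pm1}\mapsto y_{i\pm1}+s/4.\tag{1}$$
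The sum of the coordinates decreases. Hence $\Pi$ is inactive as long as all coordinates stay positive.

For each *stage* $m=1,2,\dots$, define
$$K_m:=2^m,\qquad J_m:=\lceil2^m/m^2\rceil,\qquad N_m:=J_m^dK_m^{d-1},$$
$$b_m:=64^{-dK_m}b_{m-1}\quad(b_0:=1),\qquad \Delta_{m,i}:=64^{(i-1)K_m}b_m.$$
The *list* of stage $m$ consists of the constraints $(i,j)$ given by $y_i\le j\Delta_{m,i}$, in the order
$$(1,J_m),\dots,(1,1),\ (2,J_m),\dots,(2,1),\ \dots,\ (d,J_m),\dots,(d,1).$$
A correction is *$m$-regular* if it uses either the first violated constraint of this list, or a constraint of any family with threshold at least $b_{m-1}$. The next lemma is proved in Appendix B.

**Lemma 1.** *Start from a point with all $y_i\ge b_{m-1}/2$, and make $m$-regular corrections (1) with overshoots at most $b_m/2$. Then all $y_i$ remain at least $b_m/2$. Moreover, at least $N_m$ corrections are needed to satisfy the whole list.*

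**Proof of Theorem 1.** We first assign probabilities that make regular corrections very likely. Put
$$Z_m:=2^{m+1}dN_m/\delta,\qquad \nu_0:=1/(2d),\qquad \nu_m:=\nu_{m-1}Z_m^{-dJ_m-2}.$$
Give the $h$-th constraint of list $m$ a *plateau* of probability $\pi_{m,h}:=\nu_{m-1}Z_m^{-h}$ and a *ramp* of probability $\nu_m$.

Since $Z_m\ge\max\{4,dJ_m\}$, the ramps of stage $m$ have total probability at most $\nu_{m-1}Z_m^{-dJ_m-1}$. All pieces of stage $m$ together have probability at most $\nu_{m-1}/3\le\nu_{m-1}-\nu_m$. Thus the stages after $m$ have total probability at most $\nu_m$. Consequently, the plateaus following the $h$-th one in stage $m$, the ramps of stage $m$, and all later stages have total probability at most
$$\nu_{m-1}\sum_{j>h}Z_m^{-j}\le2\pi_{m,h}/Z_m.\tag{2}$$

We next realize these probabilities on $P=[-1,1]$. Let $c_i:=-1+(2i-1)/d$. Represent each piece of family $i$ by two intervals symmetric about $c_i$, each with length equal to the probability of the piece. Arrange the pieces in list order, stage after stage, with each ramp preceding its plateau. Place them from the outside inward, without gaps, so that they accumulate at $c_i$. They all lie within distance $1/(2d)$ of $c_i$.

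Let $T_i(p)$ equal the assigned threshold on each plateau, zero at $c_i$, and $2d+1$ beyond the outermost ramp. On each ramp, join the neighboring values by a rescaled copy of one fixed smooth monotone step function that is flat at its ends.

For $m\ge2$, a ramp of stage $m$ has height at most $b_{m-2}$. There the $j$-th derivative of $T_i$ is $O(b_{m-2}\nu_m^{-j})$ for each fixed $j$. Now $\ln(1/b_m)$ has exact order $2^m$, whereas $\ln Z_m=O(m)$ gives $\ln(1/\nu_m)=O(2^m/m)$. Therefore every derivative tends to zero at $c_i$, and $T_i$ is infinitely differentiable.

Choose a smooth $\chi_i$ with values in $[0,1]$, equal to one for $|p-c_i|\le1/(2d)$ and with support in $|p-c_i|<1/d$. Define
$$V(q,p):=\chi_i(p)y_i-T_i(p)\qquad\text{for }|p-c_i|\le1/d.$$
This function is smooth, and it is negative on $P$ when all $y_i=-1$. Violations occur only on the pieces and at the points $c_i$. Every solution has all $y_i\le0$.

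Divide the corrections into consecutive *phases* of lengths $N_1,N_2,\dots$. Consider those initial phases for which
$$r^\ell\le b_m/2\quad\text{throughout phase }m.\tag{3}$$
Suppose that every correction so far has been regular for its phase, and that the next one belongs to phase $m$. By Lemma 1, applied phase by phase, some constraint of list $m$ is violated. Let the first one be the $h$-th.

The next correcting sample is drawn from the violation set, which has probability at least $\pi_{m,h}$. By (2), the correction is irregular with probability at most $2/Z_m$. Since $\sum_m2N_m/Z_m\le\delta$, all the considered phases are completed regularly with probability at least $1-\delta$. During these phases all $y_i$ are positive, so no iterate is a solution.

For (a), let $m$ be the largest index with $b_m\ge2{\rm e}^{-L}$. Then (3) holds up to phase $m$, and $2^m$ has exact order $L$. The claim follows from $N_m\ge2^{(2d-1)m}/m^{2d}$.

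For (b), choose $\beta$ with $1/(2d-1)<\beta<\omega$. For large $m$, the overshoots of phase $m$ are at most $\exp(-N_{m-1}^\beta)$. This is at most $b_m/2$ because $N_{m-1}^\beta/2^m\to\infty$. Hence, for some $A\ge1$, the sequence $r^\ell/A$ satisfies (3) in every phase. Running the algorithm on $V(q/A,p)$ over $AQ$ is equivalent to using the overshoots $r^\ell/A$ on the original problem. □

## 4. Finiteness under slower decay

We now show that no problem requires a larger exponent than the one just obtained.

**Theorem 2.** *For every problem and density of Section 2, there is $L_0$ with the following property. Let $L\ge L_0$ and*
$$N:=\lceil L^{2d-1}(\ln L)^{d+6}\rceil.$$
*If $r^0\le r^*$ and $r^{N-1}\ge{\rm e}^{-L}$, then from any initial point the algorithm reaches a solution in fewer than $N$ corrections with probability at least $1-1/L$.*

**Theorem 3.** *Let $r^\ell$ decrease to zero with $\omega<1/(2d-1)$. Then $k_{\rm A}$ is finite with probability one, for every problem and density of Section 2 with $d$ variables and every initial point.*

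Theorems 1 and 3 together characterize the sequences that can be used regardless of the problem.

**Corollary 1.** *Let $r^\ell$ decrease to zero. The achievement time is finite with probability one for all problems, densities, and initial points of Section 2 if and only if $\omega=0$.*

The proof of Theorem 2 needs three lemmas. Throughout, $L$ is large and $\Lambda:=\lceil10\ln N\rceil$, which has exact order $\ln L$. Let $h_\ell$ be the number of samples drawn at $x_\ell$, including $p_\ell$. Put
$$\epsilon_\ell:=\operatorname{Prob}\{p:f(x_\ell,p)>0\},\qquad H_{ab}:=\sum_{a\le\ell<b}h_\ell,\qquad S_{ab}:=\sum_{a\le\ell<b}s_\ell.$$
A sample $p$ drawn at $x_\ell$ either has $f(x_\ell,p)\le0$, or is $p_\ell$ and has $f(x_\ell,p)\le Ds_\ell$. Also, $\|x_\ell-x_a\|\le S_{a\ell}$. Hence
$$f(x_a,p)\le DS_{ab}\quad\text{for every sample drawn after arrival at }x_a\text{ and before }p_b.\tag{4}$$

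All the probabilistic estimates are collected in the first lemma, proved in Appendix C.

**Lemma 2.** *With probability at least $1-1/L$, the following hold for all indices below $N$ at which corrections are made.*

(i) *We have $h_a\epsilon_a\le\Lambda$. Moreover, $h_a\le{\rm e}^{CL}$ apart from at most $CL$ exceptional indices.*

(ii) *Let $a<b\le c$ and $H_{ab}\le2^{L^2}$. Among the first $2H_{ab}$ samples after arrival at $x_c$, fewer than $24\Lambda$ satisfy $f(x_a,p)>DS_{ab}$.*

(iii) *Among the first $\lfloor4\Lambda^7/\epsilon_a\rfloor$ samples after arrival at $x_a$, fewer than $24\Lambda^7$ satisfy $f(x_a,p)>0$.*

(iv) *Take the first $24\Lambda^7$ samples after arrival at $x_a$ that satisfy $f(x_a,p)>0$. Cut them into $\Lambda^5$ consecutive segments of length $24\Lambda^2$. For any $q\in\mathbb R^d$ and any compact interval, if one segment contains at least $\Lambda$ samples for which $V(q,p)$ has an eigenvalue in that interval, then every segment contains such a sample.*

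Assume from now on that these properties hold and that at least $N$ corrections are made. We seek a contradiction.

By Proposition 1(c), $\sum s_\ell\le R^2/r^*$. Delete the indices at which the partial sum reaches or passes a new multiple of $r^*/2$. This leaves an interval $I_0\subset\{0,\dots,N-1\}$ of at least $N/C$ consecutive indices whose step lengths sum to at most $r^*/2$.

For an interval $I\subset I_0$, let $\mathcal K(I)$ be the convex cone generated by $u_\ell$ and $v_\ell$, $\ell\in I$. Let $\bar x$ be the first iterate of $I_0$. Applying Proposition 1(b) to the ball around $q^*$ gives $w^{\rm T}(q^*-\bar x)\ge r^*\|w\|/2$ for each generator $w$. The same then holds for all $w\in\mathcal K(I_0)$. With $\theta:=r^*/(2R)$, we obtain
$$\Big\|\sum_iw_i\Big\|\ge\theta\sum_i\|w_i\|\qquad(w_i\in\mathcal K(I_0)).\tag{5}$$

Put $\eta:=\theta^2/2$. Call nonzero vectors $w,w'$ *separated* if $w^{\rm T}w'\le\eta\|w\|\|w'\|$.

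The cone $\mathcal K(I_0)$ contains no $d+1$ mutually separated vectors. Indeed, normalize such vectors and write a linear dependence as $w:=\sum\alpha_iw_i=\sum\alpha'_jw_j$, with disjoint index sets and positive coefficients. By (5), neither sum is empty, and
$$\theta^2\sum\alpha_i\sum\alpha'_j\le\|w\|^2\le\eta\sum\alpha_i\sum\alpha'_j,$$
which is impossible.

Say that $I$ has *depth* $j$ if $\mathcal K(I_0)$ contains $j$ mutually separated vectors, each of which is separated from every nonzero vector of $\mathcal K(I)$. The following lemmas are proved in Appendices D and E.

**Lemma 3.** *There is a constant $C_1$ such that any interval $I$ of depth $j$ with $|I|\ge C_1L^2\Lambda$ includes an interval of depth $j+1$ and length at least $|I|/(C_1L^2\Lambda)$.*

**Lemma 4.** *An interval of depth $d-1$ has length at most $CL\Lambda^6$.*

**Proof of Theorem 2.** The interval $I_0$ has depth zero. Apply Lemma 3 a total of $d-1$ times. Before each application the length is at least $L^3$, so the hypothesis holds. The resulting interval has depth $d-1$ and length at least
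$$\frac{N}{C(L^2\Lambda)^{d-1}}\ge\frac{L(\ln L)^7}{C}.$$
For large $L$, this contradicts Lemma 4. Thus fewer than $N$ corrections occur on the event of Lemma 2. □

**Proof of Theorem 3.** Choose $\ell_0$ with $r^{\ell_0}\le r^*$, and $\beta$ with $\omega<\beta<1/(2d-1)$. There are arbitrarily large $\ell$ with $r^\ell\ge\exp(-\ell^\beta)$. For large such $\ell$ and $L:=\ell^\beta$, the number $N$ of Theorem 2 satisfies $\ell_0+N\le\ell$.

Apply Theorem 2 to the run starting at $x_{\ell_0}$, if this point is reached. The probability of infinitely many corrections is then at most $1/L$. Letting $\ell\to\infty$ shows that it is zero. □

## 5. Example

The sequences $r^\ell=(\ell+1)^{-100}$ and $r^\ell=\exp(-[\ln(\ell+1)]^2)$ are summable, so the divergent-series conditions do not cover them. Both have $\omega=0$ and therefore solve every problem of Section 2 with probability one.

The sequence $r^\ell=\exp(-\ell^{1/4})$ solves every such problem with two variables, since $1/4<1/3$. It fails on a scalar problem with three variables, since $1/4>1/5$.

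The sequence $r^\ell=\exp(-\sqrt\ell)$ decreases more slowly than every geometric sequence, yet it already fails on a problem with two variables. The condition known for finitely many constraints thus does not extend to a smooth one-parameter family sampled uniformly.

## 6. Conclusion

For the basic randomized algorithm on strictly feasible problems with $d$ variables, the critical decay exponent of the overshoot is $1/(2d-1)$.

Several questions remain. For fixed $d$, the boundary case $\omega=1/(2d-1)$ is undecided, because Theorems 1 and 2 differ by powers of $\ln L$. Theorem 2 is asymptotic, and we have not tried to make $L_0$ small. It counts corrections rather than samples, so it is compatible with the infinite expected achievement time found by Oishi and Kimura. Their improved algorithm, which also tightens the inequality, is not treated here.

## A. Proof of Proposition 1

The matrix $Y:=V(x_\ell,p_\ell)^+/\|V(x_\ell,p_\ell)^+\|_{\rm F}$ is positive semidefinite with $\|Y\|_{\rm F}=1$ and $1\le\operatorname{tr}Y\le\sqrt M$. Hence $\|g_\ell\|\le D$, $\ \phi_\ell(q^*)\le-a^*$, and $\phi_\ell(x_\ell)\ge f(x_\ell,p_\ell)>0$. Together with $\phi_\ell(x_\ell+s_\ell u_\ell)=-r^\ell\|g_\ell\|$, these give (a).

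The first inequality of (b) restates $\phi_\ell(z)\le0$. The second is the variational inequality for $\Pi$.

For (c), apply (b) to $z-\rho u_\ell$. For $\ell\ge a$ this gives $u_\ell^{\rm T}(z-x_\ell)\ge\rho+s_\ell-r^\ell\ge\max\{\rho,s_\ell\}$. Therefore
$$\|x_{\ell+1}-z\|^2\le\|x_\ell+s_\ell u_\ell-z\|^2\le\|x_\ell-z\|^2-\rho s_\ell,$$
and summation proves (c).

For (d), take $z=(a^*q+tq^*)/(a^*+t)$ and use the convexity of $f(\cdot,p)$. □

## B. Proof of Lemma 1

We omit the index $m$ from $J$, $K$, and $\Delta_i$. Call a constraint *old* if its threshold is at least $b_{m-1}$. Note that $b_{m-1}=64^K\Delta_d\ge(2J+2)\Delta_d$ and that overshoots are at most $\Delta_1/2$. By (1), only corrections of family $i$ decrease $y_i$. Hence
$$y_i\ge\Delta_i-\Delta_1/2\ge b_m/2\tag{6}$$
holds throughout.

Call a point *$i$-settled* if $y_j\le\Delta_j$ for all $j\le i$. We prove by induction that a regular run which satisfies (6), starts with $y_i\ge(J+\frac12)\Delta_i$, and ends at an $i$-settled point has at least $J^iK^{i-1}$ corrections. The case $i=d$ gives the lemma.

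Such a run has the following property.

(∗) *If $y_i\ge j\Delta_i+\sigma$ at some moment, where $1\le j\le J$ and $0<\sigma\le\Delta_i/2$, then $(i,j)$ is used later with step length at least $\sigma$.*

Indeed, a correction of family $i$ with threshold above $j\Delta_i$ leaves $y_i\ge(j+\frac12)\Delta_i$. Since the run ends with $y_i\le\Delta_i$, there is a first later correction of family $i$ with threshold at most $j\Delta_i$. Just before it, $y_i\ge j\Delta_i+\sigma$. Regularity forces it to use $(i,j)$, which proves (∗).

In particular, each $(i,j)$ is used with step length at least $\Delta_i/2$. This settles the case $i=1$.

Let $i\ge2$. Suppose that $(i,j)$ is used with step length at least $\sigma$, where $32J\Delta_{i-1}\le\sigma\le\Delta_i/2$. Immediately afterwards, (1) and (6) give
$$y_{i-1}\ge\Delta_{i-1}-\Delta_1/2+\sigma/4\ge(J+\tfrac12)\Delta_{i-1}.$$
Consider the subrun from there to the first $(i-1)$-settled point. By induction it has at least $J^{i-1}K^{i-2}$ corrections. By regularity it uses no listed constraint of family $i$. Its steps of family $i-1$ have total length at least $\sigma/4-\Delta_1/2$.

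If the subrun uses no old constraint of family $i$, it therefore ends with
$$y_i\ge j\Delta_i-\frac{\Delta_1}2+\frac14\Big(\frac\sigma4-\frac{\Delta_1}2\Big)\ge j\Delta_i+\frac\sigma{32}.$$
If it uses one, it ends with the stronger bound $y_i\ge(J+\frac12)\Delta_i$. In both cases, (∗) shows that $(i,j)$ is used again with step length at least $\sigma/32$.

Starting from $\sigma=\Delta_i/2$, this argument applies $K$ times, because
$$\frac{\Delta_i}{2\cdot32^{K-1}}=16\cdot2^K\Delta_{i-1}\ge32J\Delta_{i-1}.$$
Over all $j$ we obtain $JK$ subruns. They are disjoint, since each follows a different use of a listed constraint of family $i$ and contains no such use. This completes the induction. □

## C. Proof of Lemma 2

The samples drawn after arrival at $x_a$ are independent of the history up to that arrival. We use the standard bound $\operatorname{Prob}\{X\ge t\}\le({\rm e}\,{\rm E}X/t)^t\le2^{-t}$ for a binomial variable $X$ and an integer $t\ge6{\rm E}X$.

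*Property (i).* For each $a$, the probability of $h_a\epsilon_a>\Lambda$ is at most ${\rm e}^{1-\Lambda}$. Call $a$ exceptional if $\max_pf(x_a,p)\le{\rm e}^{-L}$. For any other index, the Lipschitz continuity of $f$ in $p$ gives violation within distance ${\rm e}^{-L}/C$ of a maximizer. Thus $\epsilon_a\ge{\rm e}^{-nL}/C$, and $h_a\le{\rm e}^{CL}$ follows.

If $a$ is exceptional, Proposition 1(d) and ${\rm e}^{-L}\le r^a$ give a solution within distance $Cr^a$ of $x_a$. Move this solution toward $q^*$ by the fraction $r^a/r^*$. The result is the center of a ball of radius $r^a$ in the solution region, and is still within distance $Cr^a$ of $x_a$.

Proposition 1(c) now gives $\sum_{\ell\ge a}s_\ell\le Cr^a$. Hence at most $C$ further corrections have overshoot at least $r^a/2$. Each dyadic range of overshoots thus contains at most $C$ exceptional indices, and there are $O(L)$ ranges.

*Property (ii).* Fix $a$ and an integer $0\le j\le L^2$. Let $F$ be the largest value of $f(x_a,\cdot)$ on the next $2^j$ samples. The set $\{p:f(x_a,p)>F\}$ has measure above $\Lambda/2^j$ with probability at most ${\rm e}^{-\Lambda}$, since this requires all $2^j$ samples to miss a fixed upper tail of at least that measure.

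Exclude these events and choose $j$ with $2^j\le H_{ab}<2^{j+1}$. By (4), the set $\{p:f(x_a,p)>DS_{ab}\}$ has measure at most $2\Lambda/H_{ab}$. This set and $H_{ab}$ are determined on arrival at $x_c$. Whenever this measure bound holds, the count in (ii) is conditionally binomial with mean at most $4\Lambda$. It reaches $24\Lambda$ with probability at most $2^{-24\Lambda}$.

*Property (iii).* The count is binomial with mean at most $4\Lambda^7$. It reaches $24\Lambda^7$ with probability at most $2^{-24\Lambda^7}$.

*Property (iv).* By the Tarski–Seidenberg theorem, whether a symmetric $M\times M$ matrix has an eigenvalue in $[\alpha,\alpha']$ is determined by the signs of finitely many fixed polynomials in its entries, $\alpha$, and $\alpha'$. Moreover, $t$ real polynomials of bounded degree in $d+2$ variables realize $O(t^{d+2})$ sign vectors, with a constant depending only on $d$ and the degree (Pollack & Roy, 1993).

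Since $V$ is affine in $q$, varying $(q,\alpha,\alpha')$ selects at most $C\Lambda^{2d+4}$ different subsets of the samples in two given segments. These samples are independent and identically distributed. Their joint law is therefore unchanged if corresponding members of the two segments are swapped independently with probability $1/2$.

A fixed subset with at least $\Lambda$ members ends up entirely in a prescribed segment with probability at most $2^{-\Lambda}$. Summing over subsets and pairs of segments, (iv) fails for a given $a$ with probability at most $C\Lambda^{2d+14}2^{-\Lambda}$.

Finally, sum all these bounds over the indices. Since $N\ge L$ and $\Lambda\ge10\ln N$, the total is below $1/L$ for large $L$. □

## D. Proof of Lemma 3

Fix an integer $K\ge2(2+DR/a^*)/(\theta^2\eta)$. Take $B=\lceil C_2L^2\rceil$ consecutive blocks in $I$, each of length $\lfloor|I|/B\rfloor$. Discard the at most $CL$ blocks that contain exceptional indices.

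For each remaining block $[a,b)$, we have $S_{ab}\in[{\rm e}^{-L},r^*]$ and $H_{ab}\in[1,{\rm e}^{CL}]$. There are $O(L^2)$ pairs of dyadic ranges for these two numbers. If $C_2$ is large enough, some $K+1$ blocks share the same pair. Let $[a,b)$ be the first of them and $[c,c')$ the last. With $S:=S_{ab}$,
$$H_{cc'}\le2H_{ab},\qquad S_{cc'}\le2S,\qquad S_{ac}\ge KS/2.$$

By Lemma 2(ii), fewer than $24\Lambda$ indices $\ell\in[c,c')$ have $f(x_a,p_\ell)>DS$. Delete them. If $C_1$ is large enough, this leaves an interval $I'$ of length at least $|I|/(C_1L^2\Lambda)$. Proposition 1(d) gives a point $z\in Q$ with $\|z-x_a\|\le DRS/a^*$ and $V(z,p_\ell)\le O$ for all $\ell\in I'$.

Put $w:=x_c-x_a\in\mathcal K(I)$. By (5), $\|w\|\ge\theta KS/2$. For $\ell\in I'$, let $(u,x)$ be either $(u_\ell,x_\ell)$ or $(v_\ell,x_{\ell+1})$. Then $u^{\rm T}(x-z)\le0$ by Proposition 1(b), and $\|x_c-x\|\le2S$. Therefore
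$$u^{\rm T}w\le u^{\rm T}(x_c-x)+u^{\rm T}(z-x_a)\le(2+DR/a^*)S\|u\|\le\theta\eta\|u\|\|w\|.$$
By (5), $w$ is separated from every nonzero vector of $\mathcal K(I')$. As a member of $\mathcal K(I)$, it is also separated from the $j$ vectors that give $I$ its depth. Hence $I'$ has depth $j+1$. □

## E. Proof of Lemma 4

Let $I$ have depth $d-1$. No two nonzero vectors of $\mathcal K(I)$ are separated, since otherwise there would be $d+1$ mutually separated vectors. By Proposition 1(a), for $\ell\in I$ the function $\phi_\ell$ therefore decreases by at least $\|w\|/C$ along any displacement $w\in\mathcal K(I)$. We draw two consequences.

First, let $t<\ell$ belong to $I$. By (5), $\phi_\ell(x_t)\ge S_{t\ell}/C$. Since $\operatorname{tr}Y\le\sqrt M$ for the matrix $Y$ of Appendix A,
$$f(x_t,p_\ell)\ge S_{t\ell}/C>0.\tag{7}$$

Second, let $\ell$ and $t$ belong to $I$ with $\ell+1<t$. We claim that $V(x_t,p_\ell)$ has an eigenvalue $-\alpha$ with
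$$S_{\ell+1,t}/C\le\alpha\le CS_{\ell t}^2/S_{\ell+1,t}.\tag{8}$$
The displacement from $x_\ell+s_\ell u_\ell$ to $x_t$ lies in $\mathcal K(I)$, so $\phi_\ell(x_t)\le-S_{\ell+1,t}/C$. Expand this trace in eigenvectors of the two matrices $V(x_\ell,p_\ell)$ and $V(x_t,p_\ell)$. There are at most $M^2$ terms. Hence there are respective unit eigenvectors $\xi$ and $\xi'$, with eigenvalues $\lambda>0$ and $-\alpha<0$, such that
$$\alpha(\xi^{\rm T}\xi')^2\ge S_{\ell+1,t}/C.$$
On the other hand,
$$(\lambda+\alpha)|\xi^{\rm T}\xi'|=\big|\xi^{\rm T}[V(x_\ell,p_\ell)-V(x_t,p_\ell)]\xi'\big|\le DS_{\ell t}.$$
Thus $|\xi^{\rm T}\xi'|\le\min\{1,DS_{\ell t}/\alpha\}$, and (8) follows.

*Selection of a stretch.* Put $W:=2\Lambda^6$. Suppose that $I$ includes more than $C_3L$ consecutive blocks of length $W$, where $C_3$ is a large constant. By Lemma 2(i), the block maximum of $h_\ell$ cannot more than double at every passage to the next block. Choose a passage where it does not, and let $a$ attain the maximum in the earlier block. Then
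$$h_\ell\le2h_a\le2\Lambda/\epsilon_a\qquad(a\le\ell<a+W).$$

These $W$ corrections occur within $4\Lambda^7/\epsilon_a$ samples. By (7), each of their samples satisfies $f(x_a,p_\ell)>0$. By Lemma 2(iii), they all lie in the segments of Lemma 2(iv).

Call a segment *rich* if it contains at least $\Lambda$ of these $W$ samples. The other segments together contain at most $\Lambda^6=W/2$ of them. Hence the number $J$ of rich segments satisfies
$$J\ge\Lambda^4/24.\tag{9}$$
Number the rich segments $1,\dots,J$ in time order. Let $t_i$ be the first correction index in the $i$-th one, and put $\sigma_i:=S_{t_it_J}$ and $z:=x_{t_J}$.

*Decay of $\sigma_i$.* Let $i\le J-2$. By (7), rich segment $J$ contains at least $\Lambda$ samples with $f(x_{t_i},p)\ge\sigma_i/C$. By Lemma 2(iv), rich segment $i+1$ contains such a sample too. By (4), this sample satisfies $f(x_{t_i},p)\le D(\sigma_i-\sigma_{i+2})$. Therefore
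$$\sigma_{i+2}\le(1-1/C)\sigma_i.\tag{10}$$

*Counting eigenvalues.* Again let $i\le J-2$. By (8), rich segment $i$ contains at least $\Lambda$ samples $p$ for which $V(z,p)$ has an eigenvalue $-\alpha$ with
$$\sigma_{i+1}/C_4\le\alpha\le C_4\sigma_i^2/\sigma_{i+1},\tag{11}$$
where $C_4$ is a fixed constant. By Lemma 2(iv), rich segment $J$ also contains such a sample. That segment supplies at most $24\Lambda^2M$ eigenvalues in all.

We bound the number of indices $i$ that one value $\alpha$ can serve. With $\rho_i:=C_4\sigma_i/\alpha$, condition (11) reads
$$\rho_{i+1}\le C_4^2,\qquad\rho_{i+1}\le\rho_i^2.$$
By the first inequality and (10), at most $C$ of the served indices have $\rho_i>1/2$. At each of the others, the nondecreasing quantity $\ln(1/\rho_i)$ is at least $\ln2$ and at least doubles. This quantity does not exceed $L+C$ up to index $J-1$, because $\sigma_{J-1}\ge{\rm e}^{-L}$ and $V$ is bounded on $Q\times P$. Thus one value serves $O(\ln L)$ indices.

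It follows that $J\le C\Lambda^3$, which contradicts (9) for large $L$. Hence $|I|\le CL\Lambda^6$. □
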